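\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\cov}[1]{\mathrm{cov}\left({#1}\right)}
\newcommand{\var}[1]{\mathrm{var}\left({#1}\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Variance Reduction in Conformal Training: A Two-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal training tunes a classifier so that its conformal prediction sets are small. Each update needs the gradient of a quantile of the conformity scores. The \texttt{VR-ConfTr} method of \citet{noorani} estimates it by averaging the score gradients of the samples that lie in a window around the quantile, and their main theorem computes the mean of this average and bounds its covariance. We prove that theorem in a few lines, including the sharper constant reached inside the original proof. The difficulty is that the number of samples in the window is random. The original argument handles this with a binomial sum and a recursion over the batch size, and the textbook argument with the same sum and a weaker constant. Ours uses only the mean and the variance of that number. As in the original proof, the window is centered at the population quantile, and we show by example that this convention cannot be dropped.
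\end{abstract}

\section{Introduction}

Suppose that a model with parameter $\theta$ assigns a score $E_\theta(x,y)$ to each input $x$ and candidate label $y$. Conformal prediction (CP)~\citep{vovk} turns these scores into a set of labels by keeping those that score at least a threshold. To cover the true label with probability $1-\alpha$, one takes as threshold the $\alpha$-quantile $\tau(\theta)$ of $E_\theta(X,Y)$, or a sample version of it.

Conformal training (\texttt{ConfTr}), due to \citet{stutz}, shrinks these sets by gradient descent on $\theta$. The threshold moves with $\theta$, so its gradient has to be estimated from a batch. Differentiating the sample quantile returns the score gradient of a single sample, however large the batch is. In \emph{variance-reduced conformal training} (\texttt{VR-ConfTr}), \citet{noorani} instead average over all samples whose scores are within $\varepsilon$ of the threshold. Their sample-efficiency theorem \citep[Theorem~4.1]{noorani} shows that, for fixed $\varepsilon$, the covariance of this average is $\mathcal{O}(1/n)$ in the batch size $n$. Much of its proof is spent on the expected reciprocal of the number of averaged samples. This prompts a question:
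\begin{center}
\emph{How much must one know about this random number to prove the theorem?}
\end{center}
For the reciprocal, its mean and variance are enough.

\subsection{Contributions}

\textbf{A short proof.} We prove the sample-efficiency theorem for every $n$ and $\varepsilon$, in its matrix form and with no loss in the constants (Theorem~\ref{thm:main}). The proof consists of a standard conditioning step and the single line~\eqref{eq:key}. It uses no binomial coefficient, recursion or auxiliary lemma.

\textbf{The scope of the theorem.} The proof in~\citep{noorani} begins by identifying the estimated quantile with the population quantile. We show that this is a needed hypothesis: if the window is centered at the sample quantile of the same batch, each of the two conclusions can fail, at every batch size (Proposition~\ref{prop:center}).

\subsection{Related Works}

\textbf{Quantile gradients.} \citet{hong} expressed the gradient of a quantile as a conditional expectation, and showed that the derivative of the sample quantile is asymptotically unbiased but inconsistent. \citet{liuhong} introduced a kernel estimator and proved its consistency and asymptotic normality. A window average is a kernel estimator with a box kernel. The finite-sample statement that we reprove is due to \citet{noorani}.

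\textbf{Local averaging.} Conditioning on which samples fall in a cell is the usual first step in analyzing partitioning regression estimates; see \citet[Chapter~4]{gyorfi}. We borrow that step. Their Lemma~4.1 then bounds the reciprocal of the binomial count $R$ through the formula for $\EE{1/(1+R)}$, which appears in \citet{chao}. Adapting their argument gives the simplest earlier route to the theorem that we know of, and we compare with it in Section~\ref{sec:comparison}.

\textbf{Reciprocal moments.} Bounding the expected reciprocal of a positive variable from its mean, variance and range is a classical idea~\citep{lew,wooff,pittenger}. Closest in form to our computation is that of \citet[Section~2]{alvarez}, who compare $\EE{(W-r)^2/W}$ with $\EE{(W-r)^2}$ to bound $\EE{1/W}$ from below when $W$ is bounded above. We do not claim this device as new. Our observation is that it applies to a count that may vanish, and that it then yields exactly the constant which \citet{noorani} obtain from their recursion.

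\section{Problem Formulation}\label{sec:setup}

Fix a parameter $\theta\in\mathbb{R}^d$, a level $\alpha\in(0,1)$ and a width $\varepsilon>0$. We suppress $\theta$ in the notation. For a random sample $Z=(X,Y)$, define the score gradient, the population quantile and the window event by
\[
G=\frac{\partial E_\theta}{\partial\theta}(Z),\qquad
\tau=\inf\{t:\PP{E_\theta(Z)\le t}\ge\alpha\},\qquad
A=\{|E_\theta(Z)-\tau|\le\varepsilon\},
\]
and put
\[
p=\PP{A},\qquad q=1-p,\qquad
\eta_\varepsilon=\EE{G\mid A},\qquad
\Sigma_\varepsilon=\cov{G\mid A}.
\]
Here $p>0$, since $\PP{E_\theta(Z)\le\tau-\varepsilon}<\alpha\le\PP{E_\theta(Z)\le\tau+\varepsilon}$. We assume only that $G$ exists and that $\EE{\|G\|^2\mid A}<\infty$, so that $\Sigma_\varepsilon$ is defined. This follows from Assumption~1 of~\citep{noorani}, under which the score is continuously differentiable and Lipschitz in $\theta$. Their Assumption~2, a continuous joint density for $(E_\theta(Z),G)$, is not needed.

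Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z$, with score gradients $G_1,\dots,G_n$, and let $I_i$ be the indicator of $|E_\theta(Z_i)-\tau|\le\varepsilon$. The $\varepsilon$-threshold estimator is
\begin{equation}\label{eq:estimator}
\hat\eta=\frac1N\sum_{i=1}^n I_iG_i,
\qquad\text{where}\quad R=\sum_{i=1}^n I_i,\quad N=\max(R,1).
\end{equation}
Thus $\hat\eta$ is the average of the selected gradients, and it is zero when none is selected. This is the estimator analyzed in \citep[Appendix~A]{noorani}: both the centering at $\tau$ and the value on an empty window are the conventions adopted there.

\section{Analysis of \texttt{VR-ConfTr}}\label{sec:analysis}

\subsection{Sample-Efficiency of the Threshold Estimator}

For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite.

\begin{theorem}[{\citet[Theorem~4.1]{noorani}}]\label{thm:main}
For every $n\ge1$, the estimator~\eqref{eq:estimator} satisfies
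\begin{alignat*}{2}
(i)&\qquad &\EE{\hat\eta}&=(1-q^n)\,\eta_\varepsilon,\\
(ii)&\qquad &\cov{\hat\eta}&\preceq
\frac{2-p}{pn}\,\Sigma_\varepsilon+q^n(1-q^n)\,\eta_\varepsilon\eta_\varepsilon^{\mathsf T}
\;\preceq\;
\frac{2\Sigma_\varepsilon}{pn}+q^n\,\eta_\varepsilon\eta_\varepsilon^{\mathsf T}.
\end{alignat*}
\end{theorem}

The last bound is the one stated in~\citep{noorani}, and the middle one is the sharper form reached in their proof. The term in $\eta_\varepsilon\eta_\varepsilon^{\mathsf T}$ is the price of a possibly empty window. The term in $\Sigma_\varepsilon$ says that the randomness of the count otherwise costs at most a factor $2-p$, compared with an average of $np$ samples.

The complete proof is in Appendix~\ref{app:proofs}. Once we know which samples are selected, $\hat\eta$ is an ordinary sample mean, so everything comes down to bounding $\EE{1/N}$. For this we divide the squared deviation $(R-np)^2$ by $N$. The division cannot increase it, and expanding the square makes $1/N$ appear.

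\subsection{Comparison with Earlier Proofs}\label{sec:comparison}

Both earlier routes bound $f_n=\EE{R^{-1};\,R>0}$, which is at most $\EE{1/N}$.

\textbf{The original proof.} \citet{noorani} expand the second moment of $\hat\eta$ over subsets of the batch and pairs of indices. They evaluate $\EE{1/(1+R)}$ by reindexing a binomial sum, use the result to derive a recursion for $f_n$, and then rescale, bound and unroll that recursion. The outcome is $f_n\le(2-p)/(pn)$. Conditioning replaces the expansion, and line~\eqref{eq:key} replaces all the later steps.

\textbf{The textbook route.} \citet[Lemma~4.1]{gyorfi} use $1/R\le2/(1+R)$ for $R\ge1$, followed by the same binomial sum, to get $f_n\le2/(p(n+1))$. We share the conditioning step with this route, so the saving is smaller here. What disappears is the passage to $1+R$ and the summation against the binomial probabilities. The textbook bound suffices for the last expression in~(ii), but not in general for the middle one. Indeed,
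\[
\frac{2-p}{pn}<\frac{2}{p(n+1)}
\quad\Longleftrightarrow\quad
\frac{2}{p(n+1)}<1,
\]
so~\eqref{eq:key} gives a strictly better bound whenever the textbook one improves on the trivial $f_n\le1$.

\subsection{On the Center of the Window}

The proof does not use that $\tau$ is a quantile. The theorem therefore holds for any fixed center whose window has positive probability. It also holds conditionally on a center computed from independent data, with $p$, $\eta_\varepsilon$ and $\Sigma_\varepsilon$ taken at that center.

The \texttt{VR-ConfTr} algorithm computes the center from the batch that it averages over. The next result, which plays no part in the proof of Theorem~\ref{thm:main}, shows that the theorem cannot be read as covering that case.

\begin{proposition}\label{prop:center}
Let $\tilde\eta$ be the estimator~\eqref{eq:estimator} with $\tau$ replaced by the $\lceil\alpha n\rceil$-th smallest score $\hat\tau$ of the same batch. Keep $p$, $\eta_\varepsilon$ and $\Sigma_\varepsilon$ as in Section~\ref{sec:setup}, and let $\alpha=1/2$. For every $n\ge1$, there are a model and a width $\varepsilon$ for which $\tilde\eta$ violates~(i), and a model and a width for which it violates both bounds in~(ii). These models satisfy Assumptions~1 and~2 of~\citep{noorani}.
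\end{proposition}

There are two reasons. A window centered at a sample is never empty, which conflicts with the factor $1-q^n$ in~(i). It also moves from batch to batch, and $\Sigma_\varepsilon$ does not measure that motion. Appendix~\ref{app:proofs} gives the examples.

\section{Concluding Remarks and Future Directions}

The sample-efficiency theorem for \texttt{VR-ConfTr} follows from the law of total covariance and three facts about the number of selected samples: its mean, its variance and its probability of being zero. A finite-sample guarantee for a window centered at the same-batch quantile is a different statement, which we have not proved. By Proposition~\ref{prop:center}, it would have to account for the fluctuation of the center.

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

\textbf{Conditioning.} Fixing $I=(I_1,\dots,I_n)$ constrains each of the independent samples separately. So, given $I$, the $R$ selected gradients are independent, each with mean $\eta_\varepsilon$ and covariance $\Sigma_\varepsilon$. Hence
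\[
\EE{\hat\eta\mid I}=\frac RN\,\eta_\varepsilon,
\qquad
\cov{\hat\eta\mid I}=\frac{R}{N^2}\,\Sigma_\varepsilon\preceq\frac1N\,\Sigma_\varepsilon .
\]
The ratio $R/N$ is the indicator of $\{R>0\}$, an event of probability $1-q^n$. Taking expectations gives~(i), and the law of total covariance gives
\begin{equation}\label{eq:total}
\cov{\hat\eta}\preceq\EE{\frac1N}\Sigma_\varepsilon+q^n(1-q^n)\,\eta_\varepsilon\eta_\varepsilon^{\mathsf T}.
\end{equation}

\noindent\textbf{The reciprocal.} The count $R$ has mean $\mu=np$ and variance $\mu q$. Since $N\ge1$, $R^2/N=R$ and $R/N\le1$,
\begin{equation}\label{eq:key}
\mu q=\EE{(R-\mu)^2}\;\ge\;\EE{\frac{R^2-2\mu R+\mu^2}{N}}\;\ge\;\mu-2\mu+\mu^2\,\EE{\frac1N}.
\end{equation}
Thus $\EE{1/N}\le(1+q)/\mu=(2-p)/(pn)$, and~\eqref{eq:total} gives the first bound in~(ii). The second follows because $\Sigma_\varepsilon$ and $\eta_\varepsilon\eta_\varepsilon^{\mathsf T}$ are positive semidefinite. \qed

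\subsection*{Proof of Proposition~\ref{prop:center}}

\textbf{The model.} Let $X=(U,V)\in[-1,1]^2$, where $U$ and $V$ are independent, each with density $\varphi(u)=\max(1-|u|,0)$. For a constant $c$ and $0<\varepsilon\le1$, take the score
\[
E_\theta(X,Y)=U+\theta\,(c+U+\varepsilon V),\qquad\theta\in\mathbb{R},
\]
and work at $\theta=0$. The score is then $U$, its median is $\tau=0$, and $G=c+U+\varepsilon V$. Assumption~1 holds because the score is affine in $\theta$ with bounded slope. Assumption~2 holds because $(U,G)$ has the continuous density $(u,g)\mapsto\varepsilon^{-1}\varphi(u)\,\varphi((g-c-u)/\varepsilon)$. We fix $n$ and let $\varepsilon\to0$.

\medskip
\noindent\textbf{The right-hand sides.} We have $p=2\varepsilon-\varepsilon^2\in[\varepsilon,2\varepsilon]$, and $\eta_\varepsilon=c$ by symmetry. On $A$ we have $|G-c|\le2\varepsilon$, so $\Sigma_\varepsilon\le4\varepsilon^2$. Therefore the right-hand side of~(i) tends to $0$, and both bounds in~(ii) are at most $8\varepsilon/n+c^2$.

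\medskip
\noindent\textbf{The left-hand sides.} The window around $\hat\tau$ contains at least one sample, and every sample in it satisfies
\[
|G_i-c-\hat\tau|\le|U_i-\hat\tau|+\varepsilon|V_i|\le2\varepsilon .
\]
So $|\tilde\eta-c-\hat\tau|\le2\varepsilon$. The order statistic $\hat\tau$ lies in $[-1,1]$, has no atoms, and does not depend on $\varepsilon$. Consequently
\[
\EE{\tilde\eta}\to c+\EE{\hat\tau}\ge c-1,
\qquad
\var{\tilde\eta}\to\var{\hat\tau}>0 .
\]
For all small enough $\varepsilon$, the choice $c=2$ violates~(i), and the choice $c=0$ violates both bounds in~(ii). \qed

\end{document}
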